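\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\textbf{Interpolated Quantile Estimation: An Elementary Proof of the Three Central Limit Theorems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maanan, Dermoune and El Ghini add a quadratic term to the quantile loss and obtain three classes of estimators. Their main result is a central limit theorem for each class, proved by empirical process methods. This paper proves all three theorems, under the same assumptions, from the classical central limit theorem, Chebyshev's inequality and Slutsky's lemma.

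The main simplification is that the two data--driven classes can be computed exactly. Completing a square shows that, for every value of the interpolation parameter, the plug--in estimator \emph{equals} the sample quantile and the mean estimator \emph{equals} the largest observation not exceeding the sample mean. No expansion at a random parameter is then needed. The $o_p(n^{-1/2})$ remainders in the two original equivalence statements improve to $0$ and $O_p(n^{-1}\log n)$. For fixed parameters we use the classical inversion of a monotone score, which here requires only the mean and variance of one binomial count.
\end{abstract}

\section{Introduction}

Squared error leads to the sample mean, and asymmetric absolute error leads to the sample quantiles \citep{Koenker1978}. Losses that mix the two have been used to balance efficiency against robustness at least since \citet{Huber1964}.

Throughout, $Y_1,\dots,Y_n$, with $n\ge2$, are independent copies of a real random variable $Y$ with distribution function $F$ and mean $m$. We write $\bar Y$ for the sample mean and $\hat F$ for the empirical distribution function. For $\tau\in(0,1)$, the population and sample quantiles are
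\[
q(\tau)=\inf\{x:F(x)\ge\tau\},\qquad \hat q(\tau)=\inf\{x:\hat F(x)\ge\tau\}.
\]

\paragraph{The interpolated estimator.}
\citet{Maanan2025} study the minimiser $\hat q(z,h)$ of
\[
\hat M(x;z,h)=\frac1n\sum_{i=1}^n\Bigl[\,|x-Y_i|+z(x-Y_i)+\frac h2(x-Y_i)^2\Bigr].
\]
They prove three central limit theorems (CLTs). The first keeps $(z,h)$ fixed. Its proof combines Knight's identity, asymptotic equicontinuity of the empirical process, a local quadratic expansion of $\hat M$ and an approximation of its minimiser.

\paragraph{The plug--in estimator.}
The second theorem concerns the estimator of $q(\tau)$ obtained when $z$ is replaced by
\begin{equation}\label{eq:ztau}
\hat z(\tau,h)=1-2\tau+h\bigl(\bar Y-\hat q(\tau)\bigr).
\end{equation}
The original proof applies the first linearisation at this random parameter. It adds an increment lemma for the score and the Bahadur representation of $\hat q(\tau)$, and finds at the end that $h$ cancels.

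\paragraph{The mean estimator.}
The third theorem concerns the estimator of $m$ obtained from
\begin{equation}\label{eq:zmean}
\hat z=\hat z\bigl(\hat F(\bar Y),h\bigr)
=1-2\hat F(\bar Y)+h\bigl(\bar Y-\hat q(\hat F(\bar Y))\bigr).
\end{equation}
The original proof repeats the preceding expansions at the random level $\hat F(\bar Y)$, expands that level as well, and again ends with a cancellation.

\paragraph{Contributions.}
Both cancellations come from an identity that holds for each individual sample. This leads to the following proof of the three theorems.
\begin{enumerate}[label=(\roman*)]
\item For fixed $(z,h)$, the distribution function of the estimator is read off from the sign of the score at a deterministic point.
\item For the plug--in estimator, completing a square gives $\hat q(\hat z(\tau,h),h)=\hat q(\tau)$. The second theorem is therefore the case $h=0$ of the first.
\item For the mean estimator, the same identity gives $\hat q(\hat z,h)=\max\{Y_i:Y_i\le\bar Y\}$. A union bound over empty intervals then proves the third theorem, without using either of the other two CLTs.
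\end{enumerate}
We have not found the reductions (ii) and (iii) in the literature. Step (i) is not a new method. It is more elementary than the proofs given so far for this estimator, but it is a specialisation of a classical argument, credited in Section~\ref{sec:family}, and saves little over the shortest general form of that argument.

Section~\ref{sec:family} sets up the score and discusses earlier work. Section~\ref{sec:asymptotics} states the three theorems, Section~\ref{sec:geometry} interprets them, and Section~\ref{sec:conclusion} sums up. The proofs are in Appendices~\ref{app:fixed}--\ref{app:mean}.

\section{The Interpolated Family and Its Score}
\label{sec:family}

\subsection{Admissible Parameters}

Call $(z,h)$ \emph{admissible} if either $h>0$ and $z\in\mathbb R$, or $h=0$ and $z\in(-1,1)$. This contains the original range $(-1,1)\times[0,\infty)$. The larger range is useful because \eqref{eq:ztau} need not lie in $(-1,1)$.

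For an admissible pair, $\hat M(\cdot\,;z,h)$ is convex and tends to $+\infty$ at $\pm\infty$. We let $\hat q(z,h)$ be its smallest minimiser. The minimiser is unique when $h>0$. When $h=0$, any other measurable choice has the same first--order behaviour, as shown at the end of Appendix~\ref{app:mean}.

\subsection{Inversion of the Score Function}

The right derivative of $\hat M$ in $x$ and its expectation are
\[
\hat\Psi(x;z,h)=2\hat F(x)-1+z+h(x-\bar Y),\qquad
\Psi(x;z,h)=2F(x)-1+z+h(x-m).
\]
The right derivative of a convex function is negative to the left of its smallest minimiser and nonnegative from that point on. Hence, for every real $x$,
\begin{equation}\label{eq:inversion}
\hat q(z,h)\le x\quad\Longleftrightarrow\quad\hat\Psi(x;z,h)\ge0.
\end{equation}
At $(z,h)=(1-2\tau,0)$ the condition on the right is $\hat F(x)\ge\tau$, so
\begin{equation}\label{eq:hzero}
\hat q(1-2\tau,0)=\hat q(\tau).
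\end{equation}
If $F$ is continuous, then $\Psi(\cdot\,;z,h)$ is continuous, nondecreasing and takes both signs. It therefore has a zero $q(z,h)$, which is unique under Assumption (A2) below.

\paragraph{Connection to related work.}
Proving asymptotic normality through \eqref{eq:inversion} is classical. \citet{Huber1964} does so for monotone scores, applying the Lindeberg theorem to a triangular array. \citet{Ghosh1971} treats sample quantiles by bounding the variance of a local increment of $\hat F$, and we borrow that bound. The closest argument to Appendix~\ref{app:fixed} is that of \citet{Ferger2025} for minimisers of convex U--processes. It uses a CLT for the one--sided derivative, controls the increment by monotone convergence, and concludes with Slutsky's lemma. For the present loss, the random part of the increment is just a binomial count.

Another route to the fixed--parameter theorem is Theorem~2.1 of \citet{Hjort2011}, which rests on a uniform convergence lemma for convex processes and a lemma on nearness of minimisers. \citet{Maanan2026} return to the fixed--parameter theorem, again with empirical process methods.

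The identity in Appendix~\ref{app:plugin} is an instance of the familiar fact that a minimiser of a convex function is a fixed point of its proximal map, in the sense of \citet{Moreau1965}. Its population version appears in \citet{Maanan2025,Maanan2026}. What we add is that it holds exactly for the sample, so that it can replace the asymptotic analysis of both data--driven classes. Lemma~\ref{lem:gaps} is a crude form of the well--known $n^{-1}\log n$ bound on maximal spacings; see \citet{Devroye1981} for sharp results. None of the works cited in this subsection is needed to check the proofs.

\section{Asymptotic Normality}
\label{sec:asymptotics}

The theorems are numbered as in \citet{Maanan2025}, and each contains the corresponding original statement.

\subsection*{Regularity Assumptions}

We keep the original hypotheses.
\begin{itemize}
\item[(A1)] $\E[Y^2]<\infty$, and $F$ is continuous.
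\item[(A2)] Near the target of estimation, $Y$ has a density $f$ that is continuous and positive.
\end{itemize}
The target is $q(z,h)$ in Theorem~\ref{thm:fixed}, $q(\tau)$ in Theorem~\ref{thm:plugin} and $m$ in Theorem~\ref{thm:mean}.

\subsection{CLT for Fixed Parameters}

\begin{theorem}[Fixed parameters]\label{thm:fixed}
Let $(z,h)$ be admissible, write $q=q(z,h)$, and assume (A1)--(A2). Then
\[
\sqrt n\bigl(\hat q(z,h)-q\bigr)\xrightarrow{d}
\mathcal N\!\left(0,\frac{B(z,h)}{(2f(q)+h)^2}\right),
\]
where
\[
B(z,h)=4F(q)\bigl(1-F(q)\bigr)
+2h\Bigl[\E|Y-q|-(m-q)\bigl(1-2F(q)\bigr)\Bigr]+h^2\Var(Y).
\]
\end{theorem}

\noindent\textbf{Remark.}
The proof, in Appendix~\ref{app:fixed}, needs no preliminary consistency result, and uses (A2) only through $F'(q)=f(q)>0$. It also yields the linear representation found in the original proof:
\begin{equation}\label{eq:linear}
\hat q(z,h)-q=\frac{2\bigl(F(q)-\hat F(q)\bigr)+h(\bar Y-m)}{2f(q)+h}+o_p(n^{-1/2}).
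\end{equation}

\subsection{CLT for the Plug--in Estimator}

\begin{theorem}[Plug--in estimator]\label{thm:plugin}
For every sample, every $\tau\in(0,1)$ and every $h\ge0$,
\begin{equation}\label{eq:identity}
\hat q\bigl(\hat z(\tau,h),h\bigr)=\hat q(\tau).
\end{equation}
If $\tau$ is fixed and (A1)--(A2) hold, then
\[
\sqrt n\bigl(\hat q(\hat z(\tau,h),h)-q(\tau)\bigr)\xrightarrow{d}
\mathcal N\!\left(0,\frac{\tau(1-\tau)}{f(q(\tau))^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:plugin}. Since \eqref{eq:identity} holds sample by sample, it remains true when $\tau$ and $h$ depend on the data.

\subsection{CLT for the Mean Estimator}

\begin{theorem}[Mean estimator]\label{thm:mean}
Assume (A1)--(A2) and define $\hat z$ by \eqref{eq:zmean}. Almost surely, for all $h\ge0$,
\[
\hat q(\hat z,h)=\max\{Y_i:Y_i\le\bar Y\}.
\]
Moreover, $\hat q(\hat z,h)=\bar Y+O_p(n^{-1}\log n)$. The estimator is thus first--order equivalent to $\bar Y$, has the same asymptotic efficiency, and satisfies
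\[
\sqrt n\bigl(\hat q(\hat z,h)-m\bigr)\xrightarrow{d}\mathcal N\bigl(0,\Var(Y)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mean}.

\section{Parameter Geometry}
\label{sec:geometry}

\citet{Maanan2025} observe that the pairs with target $q(\tau)$ form the line
\[
z(\tau,h)=1-2\tau+h\bigl(m-q(\tau)\bigr),\qquad h\ge0.
\]
Every point of this line is admissible, so Theorem~\ref{thm:fixed} applies along all of it.

Lemma~\ref{lem:square} below explains how this line differs from its empirical version \eqref{eq:ztau}. On both, the criterion is, up to a constant, the ordinary quantile loss plus a penalty $\frac h2(x-a)^2$. On the population line the centre of the penalty is $a=q(\tau)+\bar Y-m$. This centre involves the unknown difference $q(\tau)-m$, and pulling the sample quantile towards it can reduce the variance. On the empirical line the centre is $a=\hat q(\tau)$, and the estimator does not move.

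In particular, neither data--driven class depends on $h$. This corrects two descriptive remarks in the original paper: that the plug--in variance decreases strictly with $h$ (its Section~8), and that the mean estimator tends to $\bar Y$ as $h\to\infty$ (its Section~5.3). The three limit laws are unaffected.

\section{Conclusion}
\label{sec:conclusion}

The three central limit theorems reduce to a binomial variance, a completed square and a union bound. The first belongs to the classical treatment of monotone scores. The other two replace every expansion at a random parameter or a random level, and they identify both data--driven estimators as order statistics.

\appendix

\section{Proof of Theorem~\ref{thm:fixed}: Fixed--Parameter CLT}
\label{app:fixed}

We drop $(z,h)$ from the notation and put
\[
D=2f(q)+h>0,\qquad T_n=\sqrt n(\hat q-q),\qquad Z_n=-\sqrt n\,\hat\Psi(q)/D.
\]

\subsection*{The Score at the Target}

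The variable $\hat\Psi(q)$ is the average of $n$ independent copies of
\[
\xi=S+z+h(q-Y),\qquad S=2\cdot\mathbf 1\{Y\le q\}-1,
\]
and $\E\xi=\Psi(q)=0$. Since $\E S=2F(q)-1$ and $S\cdot(q-Y)=|Y-q|$,
\[
\Var(S)=4F(q)\bigl(1-F(q)\bigr),\qquad
\Cov(S,q-Y)=\E|Y-q|-(m-q)\bigl(1-2F(q)\bigr).
\]
Thus $\Var(\xi)=B$. Also $B>0$, because $\xi\ge z+1$ on $\{Y\le q\}$, $\xi\le z-1$ on $\{Y>q\}$, and both events have positive probability. The classical CLT gives $Z_n\xrightarrow{d}Z\sim\mathcal N(0,B/D^2)$.

\subsection*{Asymptotic Normality}

Fix $t\in\mathbb R$, and let $x_n=q+t/\sqrt n$ and $N_n=\sqrt n\bigl(\hat F(x_n)-\hat F(q)\bigr)$. Up to the sign of $t$, the variable $\sqrt n\,N_n$ is binomial with parameters $n$ and $p_n=|F(x_n)-F(q)|$. Hence
\[
\E N_n=\sqrt n\bigl(F(x_n)-F(q)\bigr)\to f(q)t,\qquad \Var(N_n)=p_n(1-p_n)\to0.
\]
By Chebyshev's inequality, $r_n=2\bigl(N_n-f(q)t\bigr)/D\to0$ in probability. The formula for $\hat\Psi$ gives
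\[
\sqrt n\,\hat\Psi(x_n)=\sqrt n\,\hat\Psi(q)+2N_n+ht=D\,(t-Z_n+r_n),
\]
so \eqref{eq:inversion} becomes
\begin{equation}\label{eq:events}
\{T_n\le t\}=\{Z_n-r_n\le t\}.
\tag{A.1}
\end{equation}
By Slutsky's lemma, $\Prob(T_n\le t)\to\Prob(Z\le t)$. As $t$ was arbitrary, Theorem~\ref{thm:fixed} follows.\qed

\subsection*{The Linear Representation}

This supplement is not used in the proof of any of the theorems. By \eqref{eq:events} and Slutsky's lemma, $\Prob(T_n\le t,\,Z_n\le s)\to\Prob(Z\le t,\,Z\le s)$ for all real $s$ and $t$. Thus $(T_n,Z_n)\xrightarrow{d}(Z,Z)$, and $T_n-Z_n\to0$ in probability by continuous mapping. This is \eqref{eq:linear}, since
\[
\hat\Psi(q)=\hat\Psi(q)-\Psi(q)=2\bigl(\hat F(q)-F(q)\bigr)-h(\bar Y-m).
\]

\section{Proof of Theorem~\ref{thm:plugin}: Plug--in Identity and CLT}
\label{app:plugin}

\begin{lemma}[Completing the square]\label{lem:square}
For every sample, every $\tau\in(0,1)$, $h\ge0$ and $a\in\mathbb R$,
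\[
\hat M\bigl(x;\,1-2\tau+h(\bar Y-a),\,h\bigr)=\hat M(x;1-2\tau,0)+\frac h2(x-a)^2+C,
\]
where $C$ does not depend on $x$.
\end{lemma}

\begin{proof}
Let $s^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. The difference between the two values of $\hat M$ is
\[
h(\bar Y-a)(x-\bar Y)+\frac h2\bigl[(x-\bar Y)^2+s^2\bigr]
=\frac h2(x-a)^2+\frac h2\bigl[s^2-(\bar Y-a)^2\bigr].\qedhere
\]
\end{proof}

For $h=0$, identity \eqref{eq:identity} is \eqref{eq:hzero}. For $h>0$, take $a=\hat q(\tau)$ in Lemma~\ref{lem:square}. The left side is then the criterion that defines the plug--in estimator. On the right, the first term is minimal at $a$ by \eqref{eq:hzero}, and the second is minimal at $a$ and nowhere else. So $a$ is the unique minimiser of the sum, which proves \eqref{eq:identity}.

The CLT is now Theorem~\ref{thm:fixed} at the pair $(1-2\tau,0)$, where $q=q(\tau)$ and $B=4\tau(1-\tau)$.\qed

\section{Proof of Theorem~\ref{thm:mean}: Mean--Estimator CLT}
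\label{app:mean}

\subsection*{Identification of the Estimator}

Since $F$ is continuous and $n\ge2$, almost surely the observations are not all equal, and then $\hat\tau=\hat F(\bar Y)\in(0,1)$. Let $L_n=\max\{Y_i:Y_i\le\bar Y\}$. We have $\hat F(L_n)=\hat\tau$, and $\hat F(x)<\hat\tau$ for $x<L_n$, so $\hat q(\hat\tau)=L_n$. Identity \eqref{eq:identity} at the level $\hat\tau$ gives $\hat q(\hat z,h)=L_n$ for all $h\ge0$.

\subsection*{Distance to the Sample Mean}

\begin{lemma}[No long gaps]\label{lem:gaps}
Suppose that $Y$ has a density $f\ge c>0$ on an interval $J$ of finite length $|J|$, and put $\delta_n=(\log n)/(cn)$. With probability at least $1-c|J|/\log n$, every open subinterval of $J$ of length $2\delta_n$ contains an observation.
\end{lemma}

\begin{proof}
Each such subinterval contains a cell $(j\delta_n,(j+1)\delta_n)$ with $j\in\mathbb Z$. At most $|J|/\delta_n$ cells lie inside $J$, and each of them is empty with probability at most $e^{-nc\delta_n}=1/n$. The probability that one of them is empty is therefore at most $|J|/(n\delta_n)=c|J|/\log n$.
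\end{proof}

By (A2), the lemma applies to some interval $J$ centred at $m$. Since $\bar Y\to m$ in probability, the interval $(\bar Y-2\delta_n,\bar Y)$ lies in $J$ and contains an observation with probability tending to one. On that event,
\[
0\le\bar Y-L_n<2\delta_n.
\]
Hence $L_n=\bar Y+O_p(n^{-1}\log n)$. The classical CLT for $\bar Y$ and Slutsky's lemma now give Theorem~\ref{thm:mean}.\qed

\subsection*{Other Choices of Minimiser}

When $h=0$, the minimisers in each of the three theorems form an interval. The score vanishes on its interior, so $\hat F$ is constant there and the interior contains no observation. The left endpoint converges in probability to the target, by the theorem in question. Lemma~\ref{lem:gaps}, applied around that target, shows that the interval has length $O_p(n^{-1}\log n)$. All three limit laws and both first--order equivalences therefore hold for every measurable choice of minimiser.

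\end{document}
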